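\documentclass[11pt,DIV=12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\trelu}{\mathrm{TrReLU}}
\newcommand{\bool}{\mathrm{bool}}
\newcommand{\dm}{\mathord{\Diamond}}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\MPLang}{\text{-}\mathrm{MPLang}}

\title{A Short Proof of the Boolean Power of ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Barcel\'o, Geerts, Lanzinger, Pakhomenko
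and Van den Bussche: on finite simple undirected graphs with one Boolean
feature, some Boolean query of $\relu\MPLang$ cannot be expressed with
eventually constant activation functions, whatever real coefficients are used.
The proof needs only one sequence of graphs $G_n$, where $G_n$ is $n$-regular.
On these graphs, an expression with a single ReLU decides whether $n$ is a
perfect square, while the answer of any expression with eventually constant
activations is the same for all large $n$. The separation therefore holds even
on regular graphs.
\end{abstract}

\section{Introduction}
A layer of a graph neural network (GNN) sums features over neighbourhoods,
takes affine combinations, and applies an activation function. The language
$\Sigma\MPLang$ \cite{GSV} allows these operations to be composed freely, with
activations taken from a set $\Sigma$. It thus gives a precise setting in which
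to ask how much the choice of activation matters. See \cite{KL} for a survey of
GNNs and related logics.

Benedikt, Lu and Tan \cite{BLT} showed that ReLU yields more Boolean queries
than eventually constant activations such as the truncated ReLU, provided that
the networks have no identity layers. In $\Sigma\MPLang$ such layers come for
free, so unbounded values can be passed on even if all activations are bounded.
For this language, Barcel\'o, Geerts, Lanzinger, Pakhomenko and Van den Bussche
first obtained a separation for numerical queries \cite{logical} and then one
for Boolean queries \cite{boolean}. Their proof of the Boolean separation, the
only one we know of, uses graphs with five node classes, three rational
parameters and a scale parameter. It cuts the parameter space into cells by the
signs of certain polynomials, maintains five multivariate polynomials on each
cell, and finally perturbs a generic point of a critical plane.

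We prove the same theorem with two node classes and one integer parameter. Our
invariant is a single pair of univariate polynomials, and there are no cells,
generic points or perturbations. The one estimate we need comes down to the
fact that an integer power of $n$ cannot cancel $n^{k-1/2}$. Our graphs, unlike
those of \cite{boolean}, are regular, so the conclusion is also slightly
stronger.

Two ingredients are taken from \cite{boolean}. One is a symmetric pair of
oppositely coloured node classes, on which ReLU is applied to a difference of
neighbour counts. (Their graphs attach two such pairs to a fifth class.) The
other is an induction in which each activation collapses to a constant because
its argument is constant or diverges. Saturation of activations on growing
graphs was used earlier in, for example, \cite{AIC,KT}. What is new here is
that one pair of classes suffices, once the degree between the classes is about
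the square root of the total degree and the query is quadratic in these
degrees. The proof does not rely on any result from the papers cited.

\paragraph{AI disclosure.}
The proof and the text of this note were produced by Claude, an AI system.

\section{Preliminaries}\label{sec:prelim}
All graphs are finite, simple and undirected, and $N(v)$ is the set of
neighbours of a node $v$. A \emph{Boolean-featured graph} is a graph $G=(V,E)$
together with maps $P_1,\dots,P_d:V\to\{0,1\}$. Given a set $\Sigma$ of
functions $\R\to\R$, the expressions of $\Sigma\MPLang$ are
\[
e\ \Coloneqq\ 1\ \mid\ P_i\ \mid\ ae\ \mid\ e+e\ \mid\ \dm e\ \mid\ \sigma(e)
\qquad(1\le i\le d,\ a\in\R,\ \sigma\in\Sigma).
\]
On $G$, an expression $e$ denotes a function $e(G):V\to\R$. The atoms denote
the constant function $1$ and the features. Scalar multiples, sums and
activations act pointwise, and
\[
(\dm e)(G)(v)\coloneqq\sum_{u\in N(v)}e(G)(u).
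\]
We drop $G$ from the notation when the graph is understood. Our graphs have
$d=1$; we write $P$ for $P_1$ and call $P(v)$ the \emph{colour} of $v$. Let
$\relu(x)\coloneqq\max\{0,x\}$ and $\trelu(x)\coloneqq\min\{1,\relu(x)\}$, and
let $\bool(x)$ be $1$ for $x>0$ and $0$ for $x\le0$. Braces are omitted when
$\Sigma$ is a singleton.

\begin{definition}[Boolean queries]
The \emph{Boolean query} of an expression $e$ maps $(G,v)$ to
$\bool(e(G)(v))$. Two expressions are \emph{Boolean equivalent} on a class of
graphs if their Boolean queries agree at every node of every graph in the
class. The set of Boolean queries of the expressions in a language $L$ is
denoted by $\bool(L)$.
\end{definition}

\begin{definition}[Eventually constant functions]
We call $\sigma:\R\to\R$ \emph{eventually constant} if, for some $T>0$, it is
constant on $(-\infty,-T]$ and constant on $[T,\infty)$.
\end{definition}

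The two constants may differ, and nothing is assumed about $\sigma$ on
$(-T,T)$. Both $\trelu$ and $\bool$ are eventually constant. For real
sequences, $x_n\sim y_n$ means that $x_n/y_n\to1$.

\section{The main theorem}
The following is the main theorem of \cite{boolean}, with the last sentence
added.

\begin{theorem}[Main theorem]\label{thm:main}
There is a $\relu\MPLang$ expression $\Esq$ with the following property. If
$\Sigma$ is any set of eventually constant functions and $f$ is any
$\Sigma\MPLang$ expression with real coefficients, then $f$ and $\Esq$ are not
Boolean equivalent on finite graphs with one Boolean feature. They are not
Boolean equivalent even on the regular graphs among these.
\end{theorem}

As in \cite{boolean}, a strict inclusion follows for the truncated ReLU.

\begin{corollary}\label{cor:trrelu}
For every number $d\ge1$ of Boolean features,
\[
\bool(\trelu\MPLang)\subsetneq\bool(\relu\MPLang).
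\]
\end{corollary}
\begin{proof}
The identity $\trelu(x)=\relu(x)-\relu(x-1)$ eliminates $\trelu$ from any
expression, which gives the inclusion. It is strict by Theorem~\ref{thm:main}
(if $d>1$, set the extra features to $0$).
\end{proof}

\begin{remark}[GNN formulation]
The languages $\relu\MPLang$ and $\trelu\MPLang$ define the same numerical
queries as ReLU-GNNs and $\{\trelu,\mathrm{id}\}$-GNNs, respectively
\cite{GSV,logical}. So the corollary also separates these two kinds of network
as node classifiers.
\end{remark}

\paragraph{Proof strategy.}
Let $S\coloneqq2P-1$ be the colour written as a sign, and abbreviate
$|e|\coloneqq2\,\relu(e)-e$, which denotes the absolute value of $e$. The
separating expression is
\begin{equation}\label{eq:E}
\boxed{\ \Esq\ \coloneqq\ \dm\dm1\ -\ 2\,\dm|\dm S|\ +\ \dm\dm S\ -\ 4\,\dm1\ }
\end{equation}
It differs from the one in \cite{boolean}, but likewise has integer
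coefficients, one ReLU and aggregation depth two. We construct graphs $G_n$ on
which $1$ and $S$ are eigenvectors of $\dm$, with eigenvalues $n$ and
$\lambda_n=n-2\lceil\sqrt n\,\rceil$. The absolute value turns a multiple of
$S$ into a multiple of $1$. This lets $\Esq$ multiply the two eigenvalues and
compare $(n-\lambda_n)^2$ with $4n$, and equality holds precisely when $n$ is a
square. Eventually constant activations cannot mix the eigenvalues. They only
produce values $p(n)\pm q(\lambda_n)$ with polynomials $p$ and $q$, and the
sign of such a value stabilises as $n$ grows.

\section{The graph family}\label{sec:graphs}
For each integer $n\ge9$, put
\[
b_n\coloneqq\lceil\sqrt n\,\rceil,\qquad \lambda_n\coloneqq n-2b_n .
\]
We have $\lambda_n>0$, since $2b_n\le2\sqrt n+2<3\sqrt n\le n$.

Start with the complete bipartite graph $K_{b_n,b_n}$, with $P=1$ on one side
and $P=0$ on the other. Take $n-b_n+1$ disjoint copies of it, and join any two
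distinct copies of the same node by an edge. This is the graph $G_n$. Each node
has $b_n$ neighbours of the opposite colour and $n-b_n$ neighbours of its own
colour. Hence $G_n$ is $n$-regular, and on $G_n$ we have
\begin{equation}\label{eq:eigen}
\dm1=n,\qquad \dm S=(n-b_n)S-b_nS=\lambda_nS .
\end{equation}
We fix a node $v_n$ of $G_n$ with $S(v_n)=1$.

\section{Evaluation of the separating expression}\label{sec:evaluation}

\begin{proposition}\label{prop:value}
For every $n\ge9$, we have $\Esq(G_n)(v_n)=4(b_n^2-n)$. This value is zero if
$n$ is a perfect square and positive otherwise.
\end{proposition}
\begin{proof}
By \eqref{eq:eigen}, the function $|\dm S|=|\lambda_nS|$ equals $\lambda_n$ at
every node. Evaluating the four terms of \eqref{eq:E} at $v_n$ therefore gives
\[
n^2-2n\lambda_n+\lambda_n^2-4n=(n-\lambda_n)^2-4n=4(b_n^2-n).
\]
Finally, $b_n\ge\sqrt n$, with equality exactly when $n$ is a perfect square.
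\end{proof}

\section{Asymptotic splitting}\label{sec:split}
The mixed term $n\lambda_n$ in this computation came from ReLU. The next
definition describes the expressions that keep the two eigenvalues apart.

\begin{definition}[Asymptotic splitting]\label{def:split}
An expression $h$ is \emph{asymptotically split} if there are polynomials
$p,q\in\R[x]$, independent of $n$, such that for all sufficiently large $n$,
\begin{equation}\label{eq:split}
h=p(n)+q(\lambda_n)\,S\qquad\text{at every node of }G_n .
\end{equation}
\end{definition}

\begin{lemma}[Constant or divergent]\label{lem:growth}
Let $p,q\in\R[x]$. The sequence $a_n\coloneqq p(n)+q(\lambda_n)$ is constant,
tends to $+\infty$, or tends to $-\infty$. Consequently, if $\sigma$ is
eventually constant, then $\sigma(a_n)$ has the same value for all sufficiently
large $n$.
\end{lemma}
\begin{proof}
If $q$ is constant, then $a_n$ is a polynomial in $n$ and the claim is clear.
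Otherwise, let $cx^k$ be the leading term of $q$, where $c\ne0$ and $k\ge1$,
and write
\[
a_n=(p+q)(n)+\bigl(q(\lambda_n)-q(n)\bigr).
\]
Since $\lambda_n-n\sim-2\sqrt n$ and $\lambda_n\sim n$, for each $j\ge1$ we
have
\[
\lambda_n^j-n^j
=(\lambda_n-n)\sum_{i=0}^{j-1}\lambda_n^i\,n^{j-1-i}
\sim-2j\,n^{j-1/2}.
\]
Hence $q(\lambda_n)-q(n)\sim-2ck\,n^{k-1/2}$. If the polynomial $p+q$ has
degree at least $k$, then $a_n\sim(p+q)(n)$. If not, then
$(p+q)(n)=O(n^{k-1})$ and $a_n\sim-2ck\,n^{k-1/2}$. In both cases $a_n$ tends
to $+\infty$ or to $-\infty$, because $k\ge1$.
\end{proof}

At squares $n=t^2$, the lemma amounts to the folklore fact that the rings
$\R[t^2]$ and $\R[t^2-2t]$ share only the constants. The estimate shows that
rounding $\sqrt n$ up does not change the limit.

In Section~\ref{sec:induction} we check that all expressions with eventually
constant activations are asymptotically split. We first deduce the theorem from
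this.

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be a $\Sigma\MPLang$ expression. By Lemma~\ref{lem:induction} below,
there are polynomials $p,q$ with $f(G_n)(v_n)=p(n)+q(\lambda_n)$ for all large
$n$. By Lemma~\ref{lem:growth} with $\sigma=\bool$, the Boolean query of $f$
gives the same answer at $(G_n,v_n)$ for all large $n$. By
Proposition~\ref{prop:value}, the Boolean query of $\Esq$ answers $0$ when $n$
is a square and $1$ when it is not. Both cases occur infinitely often, so the
two queries differ on infinitely many of the regular graphs $G_n$.
\end{proof}

\section{Eventually constant implies asymptotically split}\label{sec:induction}

\begin{lemma}\label{lem:induction}
If all functions in $\Sigma$ are eventually constant, then all $\Sigma\MPLang$
expressions over the feature $P$ are asymptotically split.
\end{lemma}
\begin{proof}
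We construct the pair $(p,q)$ in \eqref{eq:split} by induction on the
expression. Each step discards only finitely many values of $n$.

\smallskip\noindent
\emph{Base cases.} For the expression $1$, take $(1,0)$. For
$P=\frac12+\frac12S$, take $(\frac12,\frac12)$.

\smallskip\noindent
\emph{Linear cases.} If $h_1$ and $h_2$ have pairs $(p_1,q_1)$ and
$(p_2,q_2)$, then $ah_1$ has the pair $(ap_1,aq_1)$ and $h_1+h_2$ has the pair
$(p_1+p_2,\,q_1+q_2)$.

\smallskip\noindent
\emph{Aggregation.} If $h$ has the pair $(p,q)$, then for large $n$, linearity
of $\dm$ and \eqref{eq:eigen} give
\[
\dm h=n\,p(n)+\lambda_n\,q(\lambda_n)\,S .
\]
So $\dm h$ has the pair $(xp(x),\,xq(x))$.

\smallskip\noindent
\emph{Activation.} Let $h$ have the pair $(p,q)$, and let $\sigma\in\Sigma$.
For large $n$, the value of $h$ at the nodes with $S=\pm1$ is
$p(n)\pm q(\lambda_n)$. Apply Lemma~\ref{lem:growth} to $(p,q)$ and to
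$(p,-q)$. This gives reals $c_+$ and $c_-$, independent of $n$, such that
$\sigma\bigl(p(n)\pm q(\lambda_n)\bigr)=c_\pm$ for all large $n$. Thus, for
large $n$,
\[
\sigma(h)=\frac{c_++c_-}{2}+\frac{c_+-c_-}{2}\,S ,
\]
which is \eqref{eq:split} with two constant polynomials.
\end{proof}

\end{document}
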